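# One-Pass Learning at the Minimax Regret for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass AUC optimization was built on the square loss, whose sum over a stream is determined by first- and second-order statistics. Most convex losses have no such statistics, and their minimax strategies depend on the whole history. We prove that this dependence can be removed. For every class of bounded convex Lipschitz losses on a convex body in $\mathbb R^d$, a learner storing $\mathrm{poly}(d,\log T,1/\epsilon)$ of the $T$ examples attains $(1+\epsilon)$ times the minimax regret of that class, up to an additive $\mathrm{poly}(d,\log T,1/\epsilon)$. The same holds for improper learners with convex action sets of polynomial dimension. For arbitrary action sets, $\tilde O(d)$ stored examples suffice to come within a factor $\tilde O(d)$ of the minimax regret. This factor is necessary, up to logarithms, even with $T^{1/40}$ bits of storage.

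**Keywords:** one-pass learning, AUC optimization, minimax regret, sufficient statistics, memory lower bounds

## 1. Introduction

When data arrive as a long stream, a learner should read each example once and keep a summary much smaller than the stream. Gao, Jin, Zhu and Zhou (2013) achieved this for AUC optimization by choosing the pairwise square loss, for which class means and covariances are sufficient statistics. Other surrogates have been handled with buffers and stochastic gradients (Zhao et al., 2011; Kar et al., 2013; Yang et al., 2021). This leaves a basic question. Must the loss be chosen to fit the memory, or can every convex loss be learned in one pass as well as it can with all the data in memory?

Small summaries are known for particular families. These include the square loss (Vovk, 2001), exp-concave losses with bounded gradients (Hazan et al., 2007), and portfolio selection (Zimmert et al., 2022; arXiv:2612.38058). For the logistic loss, Jézéquel et al. (2020) use a small summary at the cost of regret linear in the norm of the comparator. Mirror descent is nearly optimal when the loss class contains the linear losses (Srebro et al., 2011).

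For a general class, the minimax strategy is a function of the entire history (Abernethy et al., 2009; Rakhlin et al., 2012). Foster, Rakhlin and Sridharan (2018) turn a sufficient statistic into an algorithm, but the statistic has to be found for each problem. For unstructured experts, near-optimal regret provably requires large memory (Srinivas et al., 2022).

In this work, we answer the question for all losses that are convex in a $d$-dimensional parameter. One kind of summary serves for all of them: an affine function together with a few reweighted examples. If the learner's actions form a convex set of moderate dimension, as in online convex optimization, this summary attains the minimax regret up to a factor $1+\epsilon$ and an additive term polylogarithmic in $T$. No smoothness or curvature is assumed. For unrestricted actions, the worst-case price of one-pass learning is a factor $\tilde\Theta(d)$. To our knowledge, neither statement was known. Our results concern storage, and we do not bound running time.

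Section 2 gives the setting and Section 3 describes the approach. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Preliminaries

A *convex prediction problem* consists of a convex body $K$ in the unit ball of $\mathbb R^d$, sets of contexts and outcomes, an action set $\mathcal A$, and two losses $c$ and $\ell$. In round $t$, the learner sees a context $x_t$, plays $a_t\in\mathcal A$, and sees an outcome $y_t$. It pays $c(a_t,x_t,y_t)\in[0,1]$, while a comparator $w\in K$ pays $\ell_t(w)=\ell(w,x_t,y_t)$. We assume that $\ell_t$ is convex and $H$-Lipschitz with values in $[0,H]$, where $H\ge1$. The regret is
$$\mathrm{Reg}(w)=\sum_t\big(c(a_t,x_t,y_t)-\ell_t(w)\big).$$
Online convex optimization over a given class of functions is the case $\mathcal A=K$ and $c=\ell$.

The *minimax regret* $V(n)$ is the infimum, over deterministic strategies with unlimited memory, of the largest regret over all $w\in K$ and all sequences of at most $n$ rounds. If $\mathcal A$ is convex and $c$ is convex in $a$, randomization does not lower it. The *two-point regret* $\rho(n)$ is the same quantity when the learner competes with only two known points of $K$, maximized over the pair. Thus $0\le\rho(n)\le V(n)$.

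A *one-pass learner* knows the problem, the horizon $T\ge d$ and the round number. It may toss coins and compute freely, but it carries only its storage from one round to the next. Its *expected regret* is the largest value of $\mathbb E\,\mathrm{Reg}(w)$ over $w\in K$ and fixed sequences of at most $T$ examples $(x_t,y_t)$. Throughout,
$$N=\ln(3dHT),\qquad n=\lfloor T/d\rfloor .$$

For any two points, some strategy has regret at most $\rho(n)+1$ against both on every prefix of $n$ rounds, and remembers only its two current regrets. Indeed, the value of the remaining game depends only on these two numbers and the time. It suffices to choose each action within $1/T$ of optimal for this value. We call such a strategy a *combiner*.

## 3. The OPTS Approach

OPTS (One-Pass Tangents and Samples) splits each loss into a tangent plane and a nonnegative remainder. Tangent planes are summed exactly, and remainders are sampled. The result is a convex function $F$ that is an unbiased estimate of the cumulative loss.

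The stream is divided into *epochs*, and epochs into *blocks*. Given $\tau\ge100(\rho(n)+2)$, put
$$L_0=C_0N^{3/2},\qquad L=105L_0,\qquad \eta=\frac1{C_1L^2\tau},$$
where $C_0$ and $C_1$ are absolute constants fixed in Section 5.1.

At the start of a block, let $q$ be the distribution on $K$ with density proportional to $e^{-\eta F}$. Let $w_0$ and $\Sigma$ be its mean and covariance. During the block, we write all functions in the *local coordinates* $z=20\,\Sigma^{-1/2}(w-w_0)$.

Let $g_t$ be a subgradient of $\ell_t$ at $z=0$. Round $t$ is *steep* if $\|g_t\|>\tau$. Set $h_t=0$ in a steep round, and $h_t(z)=\ell_t(0)+\langle g_t,z\rangle$ otherwise. The remainder $D_t=\ell_t-h_t$ is convex and nonnegative. Its size and its least storing probability are
$$\lambda_t=\min\Big\{\tau,\ \max\{\lambda: q(D_t\ge\lambda)\ge\tfrac18\}\Big\},\qquad p_t^0=\max\{\lambda_t/\tau,\,1/T\}.$$

**Algorithm 1: OPTS.** Input: the scale $\tau$ and a budget $J$.

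1. Start an epoch. Set $F=0$. Let $n_b$ and $n_s$ count the blocks opened and the examples stored in this epoch.
2. Open a block. Fix $q$ and the local coordinates, and set $\theta=0$ and $\Lambda=0$. Draw $Z\sim q$, and start a combiner for the points $0$ and $Z/L_0$. We call $Z/L_0$ the *probe*.
3. Receive $x_t$, play an action, and receive $y_t$.
4. Choose $p_t\in[p_t^0,1]$, draw a coin $\xi_t\sim\mathrm{Bernoulli}(p_t)$, and store the example if $\xi_t=1$. Update
$$F\leftarrow F+h_t+\xi_tD_t/p_t,\qquad \theta\leftarrow\theta+\nabla h_t,\qquad \Lambda\leftarrow\Lambda+\xi_t\lambda_t/p_t .$$
5. If $n_b+n_s\ge J$, go to Line 1. Otherwise, if $\Lambda\ge\tau$, or $\|\theta\|\ge L\tau$, or the block has lasted $n$ rounds, go to Line 2. Otherwise go to Line 3.

We always have $\Lambda\le2\tau$ and $\|\theta\|\le2L\tau$. Both $F$ and its value at the start of the block equal an affine function plus a weighted sum of stored losses, so $q$ can be recomputed. The storage is therefore at most $J+2$ examples and $O(J+d)$ numbers. The *basic version* plays the combiner's action and takes $p_t=p_t^0$.

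**Attaining the minimax constant.** The *refined version* applies a smoothed minimax value function to $F$. It charges a small price for storing an example and chooses $p_t$ to optimize the value net of this price. The exact rules are in Section 5.2.

The difficulty is that a remainder may be large only on a tiny set of comparators. Such remainders are too numerous to store, yet together they may affect the value of the game. When actions have dimension $k$, Helly's theorem lets us consider only adversaries that mix $k+1$ outcomes in a round. Such an adversary could repeat its move many times while penalizing only $k+1$ tiny sets. The minimax value already accounts for this possibility, so it cannot rely on those remainders.

**Remark.** We borrow several ingredients: continuous exponential weights (Vovk, 2001), tangent terms as control variates (Johnson and Zhang, 2013), restarts paid for by negative regret (Luo et al., 2018; Zimmert et al., 2022), value functions as potentials (Rakhlin et al., 2012), and their mollification (Krylov, 2000). The reduction to two points and the repetition argument are, as far as we know, new.

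## 4. Main Theoretical Results

Our first theorem places no condition on the actions.

**Theorem 1.** *For every convex prediction problem, the basic version of OPTS stores $O(dN^4)$ examples and $O(dN^4)$ numbers, and has expected regret*
$$O\big(dN^4\,(\rho(\lfloor T/d\rfloor)+1)\big)\le O\big(dN^4\,(V(T)+1)\big).$$

Thus competing with a $d$-dimensional convex class in one pass costs $\tilde O(d)$ times as much as competing with two points.

For example, take any likelihood over $m$ labels that is log-concave in $w$. Mix predictions with the uniform distribution at weight $1/T$, and divide the log losses by $\ln(mT)$. The Bayes mixture of two models gives $\rho=O(1)$, so the log-loss regret is $O(dN^4\ln(mT))$. Up to logarithms, this is the regret of the full Bayes mixture, which keeps all the data (Kakade and Ng, 2005).

The next theorem is our main result. It removes the factor $d$ and all logarithmic factors.

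**Theorem 2.** *Suppose that $\ell\le1$, that $\mathcal A\subset\mathbb R^k$ is compact and convex, and that $c$ is continuous and convex in $a$. For every $0<\epsilon\le1$, the refined version of OPTS stores $k\cdot\mathrm{poly}(d,N,1/\epsilon)$ examples and numbers, and has expected regret at most*
$$(1+\epsilon)\,V(T)+\mathrm{poly}(d,N,1/\epsilon).$$
*Both polynomials are the same for all problems.*

Here $V(T)$ is the minimax regret of the given problem, with its own domain and loss class. For a fixed problem in which $V(T)$ outgrows every power of $\log T$, polylogarithmically many stored examples therefore give regret $(1+o(1))V(T)$. The polynomials have very large degree, and Theorem 1 is the better bound when $V(T)$ is small. In both theorems, $O(N)$ bits per number suffice.

The third theorem shows that the factor $d$ in Theorem 1 and the dependence on $k$ in Theorem 2 are needed.

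**Theorem 3.** *Let $T$ be sufficiently large, $20\ln T\le d\le T^{1/40}$ and $1\le M\le T^{1/40}$. There is a problem that satisfies the hypotheses of Theorem 2 with $H=O(\sqrt d)$ and $k\le T$, and whose examples take $O(d\ln T)$ bits, such that*

- *$V(T)\le14M$;*
- *every one-pass learner with at most $T^{1/40}$ bits of storage has expected regret at least $dM/(100\ln T)$.*

Since $M$ may be a power of $T$ while $d$ is polylogarithmic, no additive $\mathrm{poly}(d,N)$ term can absorb this gap.

We now return to AUC. Let the instances lie in the unit ball, and let $\phi:[-2,2]\to[0,1]$ be any convex Lipschitz surrogate. Its pairwise risk is $R_\phi(w)=\mathbb E\,\phi(\langle w,x^+-x^-\rangle)$, where $x^+$ and $x^-$ are independent positive and negative instances. Let $V_\phi$ be the minimax regret of online convex optimization over $K$ with the losses $\phi(\langle w,x^+-x^-\rangle)$.

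**Corollary 4.** *Given an even number $T$ of i.i.d. examples with positive rate $p$, a one-pass learner with $\mathrm{poly}(d,N,1/\epsilon)$ storage outputs $\bar w\in K$ such that*
$$\mathbb E R_\phi(\bar w)-\min_{w\in K}R_\phi(w)\le\frac{(1+\epsilon)V_\phi(T)+\mathrm{poly}(d,N,1/\epsilon)}{p(1-p)\,T}.$$

*Proof.* Split the stream into $T/2$ consecutive pairs, and give zero loss to pairs with equal labels. Such rounds can be ignored, so they do not change $V_\phi$. Each pair has different labels with probability $2p(1-p)$, independently of the past. Apply Theorem 2 with $k=d$, let $\bar w$ be the average action, and use Jensen's inequality. ∎

## 5. Proofs

### 5.1 Proof of Theorem 1

We use three known facts about log-concave distributions.

- An isotropic log-concave real variable $X$ has density at most $1$, satisfies $\Pr[X\ge0]\ge1/e$, and satisfies $\Pr[|X|>t]\le e^{1-t}$ (Lovász and Vempala, 2007).
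- An isotropic log-concave measure on $\mathbb R^d$ has isoperimetric constant $\psi=O(\sqrt{\ln 2d})$ (Klartag, 2023). Hence the $r$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-r/\psi}$.
- The maximum of a log-concave density on $\mathbb R^d$ is at most $e^d$ times its value at the mean (Fradelizi, 1997).

**Lemma 5.** *For a sufficiently large absolute constant $C_0$, the following hold at the start of each block.*

(a) *For every unit vector $e$, we have $q(\langle e,z\rangle\ge2)\ge1/4$ and $\mathbb E_q\exp(|\langle e,z\rangle|/C_0)\le2$.*

(b) *Every closed convex set $\mathcal C$ with $q(\mathcal C)\ge7/8$ contains the ball $\|z\|\le2$ and satisfies $q(z\notin L_0\mathcal C)\le1/(8T)$.*

(c) *On $K$, we have $\eta\,(F(z)-F(0))\ge\|z\|/C_0-4d$.*

*Proof.* Part (a) holds because $z/20$ is isotropic and $1/e-1/10>1/4$.

For (b), if a point of norm at most $2$ lay outside $\mathcal C$, a separating halfspace and (a) would give $q(\mathcal C)\le3/4$. So $\mathcal C$ contains the ball, and its $r$-neighborhood lies in $(1+r/2)\mathcal C$. Take $r=20\psi\ln(8T)$.

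For (c), fix $z_0\in K$ and a unit vector $e$ with $\langle e,z_0\rangle=\|z_0\|$. Put $\beta=1/(2d)$. The map $z\mapsto(1-\beta)z+\beta z_0$ sends $K$ into $K$, has Jacobian at least $1/2$, and raises $F$ by at most $\beta(F(z_0)-\min F)$. Changing variables and using Jensen's inequality gives
$$2\ge\mathbb E_q\exp(\langle e,z\rangle/C_0)\ge\tfrac12\exp\big(\beta\|z_0\|/C_0-\beta\eta(F(z_0)-\min F)\big).$$
Thus $\eta(F(z_0)-\min F)\ge\|z_0\|/C_0-3d$. The third fact gives $\eta(F(0)-\min F)\le d$. ∎

In a steep round, (a) gives $q(\ell_t\ge2\tau)\ge1/4$, so $\lambda_t=\tau$. Any round with $\lambda_t=\tau$ has $p_t=1$ and ends its block with $\Lambda\ge\tau$.

**Lemma 6.** *Suppose that each $p_t$ depends only on the examples so far and the earlier coins. Let $\mathrm{Reg}^{\rm c}(w)$ be the regret of the combiners' actions in one epoch. Conditionally on the start of the epoch,*
$$\mathbb E\big[\mathrm{Reg}^{\rm c}(w)+\tau n_b/10\big]\le R_0:=2dN/\eta .$$

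*Proof.* Consider one block. Let $\alpha=\sum_th_t(0)$, let $f$ be the increment of $F$ over the block, and let $\Gamma=-\eta^{-1}\ln\mathbb E_qe^{-\eta f}$.

We first bound $\Gamma$ from below. The function
$$Y=\sum_t\xi_t(\lambda_t/p_t)\,\mathbb I[D_t\ge\lambda_t]$$
lies in $[0,2\tau]$, has $\mathbb E_qY\ge\Lambda/8$, and satisfies $f\ge\alpha+\langle\theta,z\rangle+Y$. Put $u=\eta(\langle\theta,z\rangle+Y)$ and use $e^{-u}\le1-u+u^2e^{|u|}$. By Lemma 5(a), $\mathbb E_qu^2e^{|u|}=O((\eta L\tau)^2)$. Since $\mathbb E_qz=0$, a sufficiently large $C_1$ gives
$$\Gamma\ge\alpha+\Lambda/8-\tau/100.\tag{1}$$

Next we bound the combiner's loss $\widehat C$ in the block. Only the last round can be steep, and it costs at most $1$. Comparing with the point $0$ gives
$$\widehat C\le\alpha+\rho(n)+2\le\alpha+\tau/100.\tag{2}$$

Now condition on all the coins, which determines the block independently of its probe. Suppose that $\Lambda<\tau$, $\|\theta\|\ge L\tau$ and $\sum_t\lambda_t\le200\tau$. Every $\lambda_t$ is then below $\tau$, so each convex set $\{D_t\le\lambda_t\}$ has measure at least $7/8$. By Lemma 5(a) and (b), with probability at least $1/8$ the probe lies in all these sets and $\langle\theta,Z\rangle\le-2\|\theta\|$. Its loss is then at most $\alpha-210\tau+200\tau$. The combiner competes with both of its points, so
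$$\mathbb E_Z\widehat C\le\alpha+\tau/100-10\tau/8\le\alpha-\tau.\tag{3}$$

Call a block *idle* if it ends with $\Lambda<\tau$ and $\|\theta\|<L\tau$. Eqs. (1)–(3) give
$$\mathbb E_Z\widehat C-\Gamma\le\frac\tau{50}-\frac\tau8+\frac\tau8\Big(\mathbb I[\text{idle}]+\mathbb I\big[\textstyle\sum_t\lambda_t>200\tau\big]\Big).$$
Given the start of the block, $\mathbb E\sum_t\lambda_t=\mathbb E\Lambda\le2\tau$, so the last event has probability at most $1/100$. An epoch has at most $T/n+1\le3d$ idle blocks. Summing over blocks,
$$\mathbb E\Big[\sum\widehat C+\tau n_b/10\Big]\le\mathbb E\sum\Gamma+d\tau .$$

The sum $\sum\Gamma$ telescopes to $-\eta^{-1}\ln\mathbb E_{w'}e^{-\eta F(w')}$, where $w'$ is uniform on $K$ and $F$ is taken at the end of the epoch. Let $K'=(1-\frac1{HT})w+\frac1{HT}K$. Restricting the expectation to $K'$ and using Jensen's inequality bounds $\sum\Gamma$ by $dN/\eta$ plus the average of $F$ over $K'$.

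Optional stopping gives $\mathbb EF(w')=\mathbb E\sum_t\ell_t(w')$ for each fixed $w'$. Convexity gives $\ell_t(w')\le\ell_t(w)+1/T$ on $K'$. The lemma follows because $d\tau+1\le dN/\eta$. ∎

**Lemma 7.** *Let $R,\mu>0$. Suppose that every epoch, conditionally on its start, satisfies $\mathbb E[\mathrm{Reg}(w)+\mu(n_b+n_s)]\le R$. If $J\ge R/\mu$, the expected regret over the whole stream is at most $R$.*

*Proof.* Epoch $i+1$ starts only if epoch $i$ reaches $n_b+n_s\ge J$. The expected regret of epoch $i$ is therefore at most $R(\Pr[i\text{ starts}]-\Pr[i+1\text{ starts}])$. These terms telescope. ∎

**Proof of Theorem 1.** Take $\tau=100(\rho(n)+2)$. With $p_t=p_t^0$ we have $\mathbb En_s\le2\,\mathbb En_b+1\le3\,\mathbb En_b$. By Lemma 6, Lemma 7 applies with $R=R_0$, $\mu=\tau/40$ and $J=40R_0/\tau=O(dN^4)$. ∎

### 5.2 Proof of Theorem 2

We prove the bound with factor $1+5\epsilon$ for $\epsilon\le1/4$, which suffices. Let $Q=\lceil CdN^4/\epsilon\rceil$ for a sufficiently large absolute constant $C$. We may assume $T>Q^{100}$, since the regret never exceeds $T$. Set
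$$W=\max\{V(T),Q^{100}\},\quad \tau=200W,\quad \gamma=WQ^{-2},\quad s=WQ^{-5},\quad\omega=Q^{-4},$$
$$\iota=WQ^{-16},\quad\delta=Q^{-25},\quad\Delta=WQ^{68},\quad\mu=\frac{WQ^{-162}}{k+1}.$$
The choice of $Q$ makes $R_0$, $4d/\eta$ and $2L\tau$ at most $QW$.

Since $\ell\le1$ and $K$ contains the ball $\|z\|\le2$, we have $\|g_t\|\le1/2$. Hence no round is steep, $D_t(0)=0$, and $D_t(z)\le1+|\langle g_t,z\rangle|$. Chebyshev's inequality gives $\lambda_t\le31<\tau$. By Lemma 5(b), $D_t\le\lambda_t$ on the ball $\|z\|\le2$.

Within a block, $F$ changes by a constant, by $\langle\theta,z\rangle$, and by nonnegative terms that vanish at $0$. Lemma 5(c) therefore gives, at all times,
$$F(z)-F(0)\ge W(\|z\|-Q).\tag{4}$$

In the original coordinates $F$ is $3HT^2$-Lipschitz, because $p_t\ge1/T$. Fix a $1/(4HT^2)$-net $\mathcal N\subset K$ with $\ln|\mathcal N|\le Q$. Moving to the nearest net point changes $F$ by at most $1$.

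**The value function.** For $U\in\mathbb R^{\mathcal N}$, let $\Phi^\circ_j(U)$ be the minimax value of $\max_{w\in\mathcal N}[U(w)+\mathrm{Reg}(w)]$ over sequences of at most $j$ rounds. Define
$$\Phi_j(U)=\inf_{G\in\mathbb R^{\mathcal N}}\Big\{\Phi_j^\circ(U-G)+\gamma\ln\sum_{w\in\mathcal N}e^{G(w)/\gamma}\Big\}.$$
Averaging the actions of two strategies shows that $\Phi^\circ_j$ is convex. Both functions are thus convex and nondecreasing, and both commute with adding constants.

For a context $x$ and a finitely supported distribution $P$ on outcomes, write $\bar c=\min_a\mathbb E_Pc(a,x,y)$ and $\ell_y=\ell(\cdot,x,y)$. We index $g_y,D_y,\lambda_y,p_y^0$ in the same way. Playing against $T$ independent draws from $P$ shows that
$$\bar c\le\mathbb E_P\ell_y(w)+W/T\quad\text{for all }w\in K.\tag{5}$$

**Lemma 8.** *For $j\le(1+4\epsilon)T$, the following hold.*

(a) $\max U\le\Phi_j(U)\le\max U+(1+4\epsilon)W+W/Q$.

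(b) *If $j\ge1$, then $\bar c+\mathbb E_P\Phi_{j-1}(U-\ell_y)\le\Phi_j(U)$.*

(c) *The gradient $\pi=\nabla\Phi_j(U)$ exists and is a probability vector. For every $Y\in\mathbb R^{\mathcal N}$,*
$$\langle\pi,Y\rangle\le\Phi_j(U+Y)-\Phi_j(U)\le\gamma\ln\langle\pi,e^{Y/\gamma}\rangle.$$

(d) *If $U'\le\max\{U,\ \max U-\Delta/2\}$ pointwise, then $\Phi_j(U')\le\Phi_j(U)+17W^2/\Delta$.*

*Proof.* Below, "optimal" means optimal up to an error that tends to zero.

(a) For $j\ge T$, run an optimal $T$-round strategy on each $T$-subset of the $j$ rounds. In each round, play the average of the actions proposed for it. Convexity gives $V(j)\le(j/T)V(T)$. Also $\max U\le\Phi_j^\circ(U)\le\max U+V(j)$ and $\Phi_j^\circ\le\Phi_j\le\Phi_j^\circ+\gamma\ln|\mathcal N|$.

(b) The first action $a$ of an optimal strategy satisfies $c(a,x,y)+\Phi^\circ_{j-1}(U-G-\ell_y)\le\Phi_j^\circ(U-G)$ for every $y$. Average over $P$, add the term in $G$, and take the infimum.

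(c) Along a minimizing sequence of $G$, let $\pi$ be a limit point of the probability vectors proportional to $e^{G/\gamma}$. Using $G+Y$ in the definition of $\Phi_j(U+Y)$ gives the upper bound. A convex function touched from above by a differentiable one has the same gradient at the point of contact. This gives the lower bound.

(d) We first show, for $\max U=0$ and $h\ge2W+1$, that
$$\Phi_j^\circ(\max\{U,-h\})\le\Phi_j^\circ(U)+\frac{4W^2}{h-1}.\tag{6}$$
Put $\beta=2W/(h-1)$. Play $1-\beta$ times the optimal action for $U$ plus $\beta$ times the optimal action for the zero function. Let $\widehat C_t$ be the loss so far, and let
$$I_t=\max\Big(U-\sum_{i\le t}\ell_i\Big),\qquad I'_t=\max\Big(-\sum_{i\le t}\ell_i\Big).$$
Since $V(j)\le2W$ and $\Phi_j^\circ(U)\ge0$,
$$\widehat C_t+I_t\le\Phi_j^\circ(U)+2\beta W-\beta(I'_t-I_t).$$
The gap $I_t'-I_t$ starts at $0$ and moves by at most $1$ per round. Up to and including the first time it exceeds $h-1$, the payoff for $\max\{U,-h\}$ equals $\widehat C_t+I_t$. At that time the last term is at most $-2W$, and we switch to a fresh minimax strategy, which adds at most $2W$. This proves Eq. (6).

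Now take any $G$, normalized so that $\max G=0$, and let $G'=\max\{G,-\Delta/4\}$. The logarithmic term grows by at most $\gamma|\mathcal N|e^{-\Delta/(4\gamma)}$, and
$$U'-G'\le\max\{U-G,\ \max(U-G)-\Delta/4\}.$$
Eq. (6) with $h=\Delta/4$ gives (d). ∎

**Smoothing.** Let $\zeta=(\zeta_0,\zeta')\in[-1,1]^{1+d}$ have independent coordinates with density proportional to $(1-u^2)^Q$. Consider the state after round $t$, and let $U=F(0)-F$. For a function $A\ge0$ on $\mathcal N$, a point $u=(u_0,u')\in[-2,2]^{1+d}$, and $\|v\|<1$, define
$$\psi(A,u)=\Phi_{\lfloor T-t+\epsilon T(2+u_0)\rfloor}\big(U-A+s\langle u',z\rangle\big),\qquad f(A,v)=\mathbb E\,\psi(A,v+\zeta).$$
The smoothed value of the state is $\bar\Phi=-F(0)+f(0,0)$. We record three properties.

First, Eq. (4) gives $U\le W(Q-\|z\|)$. The net point $z_1$ nearest to $w_0$ has $U(z_1)\ge-1$, and hence $\|z_1\|\le Q+1$. So the convex function $b\mapsto\Phi_j(U+\langle b,z\rangle)$ has absolute value at most $2QW$ on $\|b\|\le W$. It therefore differs from its value at $0$ by at most $4Q\|b\|$. Since $s\|u'\|\le W/Q^4$,
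$$\big|\bar\Phi-\mathbb E\,\Phi_{\lfloor T-t+\epsilon T(2+\zeta_0)\rfloor}(-F)\big|\le4W/Q^3.\tag{7}$$
The expectation here does not depend on the local coordinates.

Second, each partial derivative of order at most three of the density of $\zeta$ has $L^1$ norm $O(Q^3)$. The first three derivatives of $f(0,\cdot)$ thus have operator norm at most $B=2Q^6W$.

Third, let $\pi(u)$ be the gradient from Lemma 8(c) at the argument of $\psi(0,u)$. Put
$$\pi_v=\mathbb E\,\pi(v+\zeta),\qquad \pi^*=\mathbb E\big[\pi(\zeta)\,\mathbb I[\|\zeta\|_\infty\le\tfrac12]\big].$$
The log-density of each coordinate of $\zeta$ is $2Q$-Lipschitz on $[-0.6,0.6]$, and $\Pr[\|\zeta\|_\infty>0.49]\le e^{-Q/4}$. For $\|v\|\le2\delta$ and $Y\ge0$, it follows that
$$(1-Q^2\delta)\langle\pi^*,Y\rangle\le\langle\pi_v,Y\rangle\le(1+Q^2\delta)\langle\pi^*,Y\rangle+e^{-Q/4}\max Y.\tag{8}$$

**The storing rule.** Let $X_y=(-1/(\epsilon T),\,-g_y/s)$, so that $\|X_y\|\le\delta$. After a round with outcome $y$, storing probability $p$ and coin $\xi$, and before any change of block, the smoothed value is
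$$\bar\Phi'=-F(0)-\ell_y(0)+f(\xi D_y/p,\,X_y).$$
The refined version chooses the $p$ that attains
$$\mathrm{gain}_y=\max_{p\in[p_y^0,1]}\ p\,\big[f(0,X_y)-f(D_y/p,X_y)-\mu\big].$$
This rule does not involve the probes, so Lemma 6 applies.

**Lemma 9.** *Let $P$ be supported on at most $k+1$ outcomes, and let $\chi=\mathbb E_P\|X_y\|^2+\|\mathbb E_PX_y\|$. Then*
$$\bar c+\mathbb E\big[\bar\Phi'-\bar\Phi+\mu\xi\big]\le\iota\chi+\mu\,\mathbb E_Pp_y^0 .$$

*Proof.* Put $r=\mathbb E_P\ell_y(0)-\bar c$ and $\mathcal G(v)=\mathbb E_Pf(0,v+X_y)-f(0,v)$. The left side equals $\mathcal G(0)-r-\mathbb E_P\,\mathrm{gain}_y$. Taylor's theorem gives
$$|\mathcal G(0)|\le B\chi,\qquad|\mathcal G(v)-\mathcal G(0)|\le B\delta\chi\quad\text{for }\|v\|\le\delta.\tag{9}$$

*Step 1: repeat the move.* For the analysis only, draw $y_1,y_2,\dots$ independently from $P$. Let $S_j=\sum_{i\le j}X_{y_i}$ and $A_j=\sum_{i\le j}D_{y_i}$. Let $\sigma$ be the first $j$ with $\|S_j\|\ge\delta$, and let $m=\mathbb E\sigma$.

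The first coordinate of $S_j$ forces $\sigma\le T$, and $\|S_\sigma\|\le2\delta$. Expanding the square gives $\delta^2\le\mathbb E\|S_\sigma\|^2\le m\chi$, so
$$1/m\le\chi/\delta^2.\tag{10}$$
For fixed $\zeta$, Lemma 8(b) shows that $\psi(A_j,S_j+\zeta)-jr$, stopped at $\sigma$, is a supermartingale. Hence $\mathbb Ef(A_\sigma,S_\sigma)\le f(0,0)+mr$. By Eq. (9), $\mathbb Ef(0,S_\sigma)\ge f(0,0)+m(\mathcal G(0)-B\delta\chi)$. Subtracting,
$$m\,(\mathcal G(0)-r-B\delta\chi)\le\mathbb E\big[f(0,S_\sigma)-f(A_\sigma,S_\sigma)\big].\tag{11}$$

*Step 2: truncate the remainders.* Let $I(z)=\mathbb I[\|z\|\le2\Delta/W]$ and $A'=\min\{A_\sigma,\Delta\}\,I$. The function $U_u=U+s\langle u',z\rangle$ is at most $W(Q-\|z\|/2)$, so
$$U_u-A'\le\max\{U_u-A_\sigma,\ QW-\Delta\}.$$
The function $A_\sigma$ vanishes at $w_0$ and is $2HT$-Lipschitz in the original coordinates. Evaluating at $z_1$ therefore gives $\max(U_u-A_\sigma)\ge-W$. Lemma 8(d) and then Lemma 8(c) yield
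$$\psi(0,u)-\psi(A_\sigma,u)\le\langle\pi(u),A'\rangle+17W^2/\Delta .$$

For $y$ in the support of $P$, define
$$D_y'=\min\{D_y,\ \Delta/(mP(y))\}\,I,\qquad \kappa=\mathbb E_P\langle\pi^*,D'_y\rangle .$$
Wald's identity gives $\mathbb EA_\sigma=m\,\mathbb E_PD_y$. The map $a\mapsto\min\{a,\Delta\}$ is concave and subadditive, so $\mathbb EA'\le m\,\mathbb E_PD'_y$. Combining this with Eqs. (8), (10) and (11),
$$\mathcal G(0)-r\le(1+Q^2\delta)\kappa+\Big(B\delta+\frac{18W^2}{\Delta\delta^2}\Big)\chi.\tag{12}$$

*Step 3: sample the truncated remainders.* Consider the admissible choice
$$p=\min\Big\{1,\ p_y^0+\frac{\Delta}{mP(y)\gamma\delta}\Big\}.$$
It satisfies $D_y'/p\le\gamma\delta$. This is immediate if $p<1$, and for $p=1$ it follows from $D_y'\le1+\Delta/W\le\gamma\delta$. Monotonicity and Lemma 8(c) give
$$\psi(0,u)-\psi(D_y/p,u)\ge\gamma\big\langle\pi(u),\,1-e^{-D_y'/(p\gamma)}\big\rangle\ge(1-\delta)\langle\pi(u),D_y'\rangle/p .$$
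The learner does not know $P$, but its choice of $p$ does at least as well. Average over $\zeta$, apply Eq. (8), and sum over the at most $k+1$ outcomes. With Eq. (10), this gives
$$\mathbb E_P\,\mathrm{gain}_y\ge(1-2Q^2\delta)\kappa-\mu\,\mathbb E_Pp_y^0-\frac{(k+1)\mu\Delta}{\gamma\delta^3}\chi.\tag{13}$$

*Step 4: combine.* We have $1-2Q^2\delta\ge(1-3Q^2\delta)(1+Q^2\delta)$. By Eqs. (12) and (13), the left side of the lemma is at most
$$3Q^2\delta\,(\mathcal G(0)-r)+\Big(B\delta+\frac{18W^2}{\Delta\delta^2}+\frac{(k+1)\mu\Delta}{\gamma\delta^3}\Big)\chi+\mu\,\mathbb E_Pp_y^0 .$$
Since $\chi\ge1/T$, Eqs. (5) and (9) give $\mathcal G(0)-r\le(B+W)\chi$. The coefficient of $\chi$ is thus at most
$$W\big(9Q^{-17}+2Q^{-19}+18Q^{-18}+Q^{-17}\big)\le\iota.\qquad∎$$

**Proof of Theorem 2.** Define the potential
$$\Psi=\bar\Phi-\omega F(0)-2\omega\Lambda-\iota\|\theta\|^2/s^2+\mu n_s ,$$
and let $\Psi'$ be its value after the next round, before any change of block.

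Let $P$ be as in Lemma 9, and put $\bar g=\mathbb E_Pg_y$. Apply Eq. (5) at a point $z$ with $\|z\|\le2$ and $\langle\bar g,z\rangle=-2\|\bar g\|$. This gives
$$r+\mathbb E_P\lambda_y\ge2\|\bar g\|-W/T .$$
We also have $\mu p_y^0\le\omega\lambda_y+\mu/T$, $\|\theta\|\le QW$, and
$$\chi\le\mathbb E_P\|g_y\|^2/s^2+\|\bar g\|/s+2/(\epsilon T).$$
The terms in $\mathbb E_P\|g_y\|^2$ cancel, and Lemma 9 yields
$$(1+\omega)\bar c+\mathbb E[\Psi'-\Psi]\le\Big(\frac\iota s+\frac{2\iota QW}{s^2}-2\omega\Big)\|\bar g\|+\frac{2\iota/\epsilon+\mu+\omega W}{T}\le\frac W{QT}.\tag{14}$$

For each outcome $y$, consider the compact convex set
$$\big\{a\in\mathcal A:\ (1+\omega)c(a,x,y)+\mathbb E[\Psi'-\Psi\mid y]\le W/(QT)\big\}.$$
By Eq. (14) and the minimax theorem, any $k+1$ of these sets intersect. By Helly's theorem, they all share a point $a^{\rm f}$, which can be chosen as a function of the storage and the context. The refined version plays
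$$(1-Q^{-2})\,a^{\rm f}+Q^{-2}a^{\rm c},$$
where $a^{\rm c}$ is the combiner's action.

We now sum over an epoch. At a change of block, $\bar\Phi$ grows by at most $8W/Q^3$ by Eq. (7). The term $-\omega F(0)$ grows by at most $W/Q^3$ by Eq. (4). Resetting $\Lambda$ and $\theta$ adds at most $2W/Q^3$. Hence $\Psi$ grows by at most $W/Q^2$.

The same estimates and Lemma 8(a) give
$$\Psi_{\rm start}\le(1+4\epsilon)W+W/Q+4W/Q^3,\qquad\Psi_{\rm end}\ge-(1+\omega)F(w)-W/Q^2+\mu n_s$$
for every $w\in K$. Since $F(w)$ is unbiased, the regret of the actions $a^{\rm f}$ in the epoch satisfies
$$\mathbb E\big[\mathrm{Reg}^{\rm f}(w)+\mu n_s/2\big]\le(1+4\epsilon)W+3W/Q+(W/Q^2)\,\mathbb En_b .$$
Lemma 6 gives $\mathbb E[\mathrm{Reg}^{\rm c}(w)+20Wn_b]\le QW$. By convexity of $c$, the actions actually played satisfy
$$\mathbb E\big[\mathrm{Reg}(w)+\mu(n_b+n_s)/4\big]\le(1+5\epsilon)W .$$
Lemma 7 with $J=12(k+1)Q^{162}$ completes the proof. ∎

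**Precision.** In both theorems, the stored numbers are bounded by a polynomial in $dHT$. Round them after each round to $O(N)$ binary digits, and move each probe to an equally fine net of $K$. The function $F$ stays convex because its weights stay nonnegative. The distribution $q$ is computed from the rounded $F$, so Lemma 5 holds exactly.

Over the stream, rounding moves $\theta$, $\Lambda$, the combiner's regrets and $F$ (in the supremum norm) by an arbitrarily small inverse polynomial in $dHT$. For fixed $q$, the quantities $\Gamma$ and $\Psi$ and the combiner's value function are Lipschitz in these variables, with polynomial constants. The errors are absorbed by the slack in the constants above.

### 5.3 Proof of Theorem 3

Notation in this subsection is local. We begin with a bound on finding a missing item, in the spirit of Shamir (2014).

**Lemma 10.** *Let $h^*$ be uniform on $[m]$, where $m\ge2$. An algorithm with $S$ bits of storage reads at most $T$ independent uniform samples from $[m]\setminus\{h^*\}$ and outputs a distribution $\pi$ on $[m]$. Then*
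$$\mathbb E\,\pi(h^*)\le1/m+2\lceil T/m\rceil\sqrt{2S/m}.$$

*Proof.* Fix the algorithm's coins, and cut the stream into at most $\lceil T/m\rceil$ segments of length at most $m$. Consider one segment of uniform samples from $[m]$, entered in a fixed state and left in state $Z$. Let $I_h$ indicate that $h$ is absent from the segment, and let $p=\mathbb EI_h\ge1/4$.

Conditioning on $I_h=1$ changes the law of $Z$ by $\mathbb E\,|\mathbb E[I_h-p\mid Z]|/(2p)$ in total variation. For fixed signs, changing one sample changes $\sum_h\pm(I_h-p)$ by at most $2$. By the bounded differences inequality, this sum is subgaussian with variance proxy $m$. Taking the maximum over the $2^S$ sign vectors determined by $Z$ gives
$$\sum_h\mathbb E\,\big|\mathbb E[I_h-p\mid Z]\big|\le\sqrt{2mS}.$$
The total variation distance, averaged over $h$, is thus at most $2\sqrt{2S/m}$.

Start from a fully uniform stream, for which $\mathbb E\,\pi(h^*)=1/m$. Make the segments avoid $h^*$ one at a time, from last to first. The state entering the modified segment is always independent of $h^*$, so each step costs at most $2\sqrt{2S/m}$. ∎

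**The problem.** Put
$$r=\lceil16\ln T\rceil,\quad D=\lfloor d/(r+1)\rfloor,\quad m=\lceil T^{4/5}\rceil,\quad n=\lfloor T/D\rfloor,$$
$$\sigma=M/\sqrt n,\qquad\beta=M/(4n),\qquad\kappa=MDm/n .$$
By Hoeffding's inequality for random sign vectors, there are unit vectors $e_1,\dots,e_m\in\mathbb R^r$ with pairwise inner products at most $1/2$.

- A comparator is $w=(v_j,s_j)_{j\le D}$, with $v_j$ in the unit ball of $\mathbb R^r$ and $s_j\in[-1,1]$. We pad with unused coordinates and rescale into the unit ball of $\mathbb R^d$, which gives $H=O(\sqrt d)$.
- A context is $(j,h)\in[D]\times[m]$. We call $j$ the *stage*.
- An outcome is $(u,h_1,\dots,h_D)\in\{\pm1\}\times[m]^D$.
- An action is $(a,\pi_1,\dots,\pi_D)$, where $a\in[-1,1]$ and each $\pi_i$ is a distribution on $[m]$.

The losses are
$$c=\tfrac14+\sigma ua-\beta+\kappa\sum_{i>j}\big(\pi_i(h_i)-\tfrac1m\big),$$
$$\ell=\tfrac14+\sigma us_j+\frac{1-\langle e_h,v_j\rangle}8+\frac1{4D}\sum_{i>j}\big(2\langle e_{h_i},v_i\rangle-1\big)_+ .$$
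Both lie in $[0,1]$ for large $T$, since $\sigma$, $\beta$ and $\kappa D$ tend to zero. We call the last two terms of $\ell$ the *penalty*. A round of stage $j$ *cuts* item $h_i$ in ball $i$ for every $i>j$.

**Unlimited memory.** Choose $a$ by a separate run of projected gradient descent for each stage. If stage $j$ occurs $n_j$ times, its terms $\sigma u(a-s_j)$ sum to at most $3\sigma\sqrt{n_j}$ (Zinkevich, 2003). Maximizing over $n_j$,
$$3\sigma\sqrt{n_j}-\beta n_j\le9M,\qquad3\sigma\sqrt{n_j}-\kappa n_j/m\le9M/(4D).\tag{15}$$

Call an item *live* in ball $i$ while it has been cut there fewer than $r_0=\lceil80MD^2\rceil$ times. Let $\pi_i$ be uniform on the live items. If there are none, let $\pi_i$ be uniform on $[m]$, which makes its term in $c$ zero.

Order the items of a ball by their time of death, placing survivors last. The $l$-th item from the end has mass at most $1/l$ while it is live, and is cut at most $r_0$ times in that period. The terms $\kappa\pi_i(h_i)$ from balls with live items therefore sum to at most
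$$\kappa Dr_0(1+\ln m)=M\cdot O(T^{-1/20}\ln T)\le M.$$

Fix $w$. If its total penalty is at least $10MD$, Eq. (15) gives $\mathrm{Reg}(w)\le9MD+M-10MD\le0$. So suppose that the penalty is smaller, and call stage $j$ *long* if $n_j\ge320MD$.

A long stage has a round with $\langle e_h,v_j\rangle>3/4$. Each cut of that item in ball $j$ costs $w$ more than $1/(8D)$, so the item is live throughout. Let $j^*$ be the largest long stage, if there is one. Every round of a lower stage then earns $\kappa/m$ from ball $j^*$.

By Eq. (15), the lower stages contribute at most $9M/4$, and stage $j^*$ contributes at most $9M$. The remaining stages are not long, and contribute at most $3D\sigma\sqrt{320MD}\le M$. Hence $V(T)\le14M$.

**Bounded memory.** Draw $h_1^*,\dots,h_D^*$ independently and uniformly from $[m]$. For $j=1,\dots,D$ in order, play $n$ rounds with context $(j,h_j^*)$. In each round, let $u$ be a uniform sign and let each $h_i$ be uniform on $[m]\setminus\{h_i^*\}$, all independently.

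The comparator with $v_j=e_{h_j^*}$ has no penalty. By Khintchine's inequality, the best signs $s_j$ bring its expected loss down to at most $Dn/4-DM/\sqrt2$.

For the learner, the term $\sigma ua$ has mean zero. For $i>j$,
$$\mathbb E\big[\pi_i(h_i)-1/m\big]\ge-\mathbb E\,\pi_i(h_i^*)/m .$$
Before stage $i$, the stream depends on $h_i^*$ only through the samples $h_i$. Fixing all other data, Lemma 10 with $S\le T^{1/40}$ gives $\mathbb E\,\pi_i(h_i^*)=O(T^{-3/16})$. The expected regret is therefore at least
$$DM\Big(\frac1{\sqrt2}-\frac14-O(D^2T^{-3/16})\Big)\ge0.4\,DM\ge\frac{dM}{100\ln T}.$$
Some fixed sequence attains this bound. ∎

## 6. Conclusion

The square loss is convenient for one-pass learning because it has exact sufficient statistics, but such statistics are not necessary. In every online convex optimization problem with bounded Lipschitz losses, an affine function and $\mathrm{poly}(d,\log T,1/\epsilon)$ examples attain the minimax regret up to a factor $1+\epsilon$ and an additive term of the same polynomial form. This covers every convex pairwise AUC surrogate on i.i.d. streams. With unrestricted actions, the worst-case price of one-pass learning is $\tilde\Theta(d)$.

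Three questions remain open. The polynomials in Theorem 2 are far from practical, and their best degree is unknown. Our guarantees hold in expectation for sequences fixed in advance, and adaptive adversaries need further work. Finally, the refined version uses the minimax value function, and it would be useful to know for which problems the same regret and storage can be achieved efficiently.
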